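# Kakeya's Problem for a Dubins Vehicle with a Controllable Laser: The Least Area Is πr²/4 Exactly When r ≤ 2ρ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a compact planar region can be if a Dubins vehicle carrying a laser is to fly in it forever without the beam leaving it. The vehicle has unit speed and minimum turn radius $\rho$. The laser has range $r$ and rotates relative to the vehicle at a rate of at most $\omega_M$. We establish that, for every $\omega_M\ge0$, the least area equals $\pi r^2/4$ if and only if $r\le2\rho$. In this regime a fixed laser is optimal. For $\omega_M>0$ we show that the infimum of the area is $2(\sqrt2-1)Rr+O(R^2)$, where $R=\max\{\rho,1/\omega_M\}$, which gives the sharp constant at long range. Finally, if the flight is periodic and the beam must make a full turn, the infimum is of order $r^2/\log(2+r/R)$.

## I. Introduction

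A vehicle that carries an active laser, a boom or a barrel occupies more space than its own track. If it cannot stop, as with a fixed-wing aircraft, then a region must be reserved for it while it waits. This work concerns the size of that region.

We use the Dubins-Laser (Dub-L) system of Bajaj, Jha, Bopardikar, Von Moll and Casbeer [1]. It consists of a Dubins vehicle [2] and a laser of finite range and bounded angular rate. The subject of [1] is the time needed to aim the laser at a static target. We regard the beam as a needle, one end of which must keep moving with bounded curvature, and we minimize the area that it needs.

Without kinematic constraints, turning a needle in the least area is Kakeya's problem. Pál solved it for convex regions [3]. Besicovitch showed that in general the area can be arbitrarily small [4], and Cunningham showed that this remains true for simply connected regions but not for star-shaped ones [5]. For a unit needle of small thickness $\varepsilon$, the least area of a set containing it in every direction has order $1/\log(1/\varepsilon)$ [6], [7], [8]. Later extensions change the object to be moved or covered [9], [10]. To our knowledge, a curvature constraint on the carrier of the needle has not been considered.

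Two other classical results are close to ours. Holditch's theorem [11] and the related bicycle-track identities [12] produce the constant $\pi r^2/4$ for a segment that makes one revolution. They concern signed areas counted with multiplicity, so they do not exclude the overlaps that Besicovitch exploits. The Pestov–Ionin theorem [13] places a disc of radius $\rho$ inside every simple closed curve of curvature at most $1/\rho$, but the beam need not sweep that disc. Our sharp bound is on the true area, for trajectories that may be nonconvex, self-intersecting and nonperiodic. The contributions are:

1. **Exact least area.** For $r\le2\rho$, the least area is $\pi r^2/4$ whatever the angular rate of the laser.
2. **Sharp threshold.** For every $r>2\rho$, even a fixed laser can do strictly better than $\pi r^2/4$.
3. **Long range.** For $\omega_M>0$, we determine the infimum up to $O(R^2)$. We also determine its order of magnitude for all parameters, with and without a full turn of the beam.

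Section II states the problem. Section III derives necessary conditions on a region of small area, and Section IV uses them to prove the main result. Section V treats long-range lasers, Section VI compares the constructions, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Description

Let $p=(x,y)$ denote the position of the vehicle, $\theta$ its heading, and $\psi$ the direction of the laser. Angles are measured anticlockwise. The model of [1] is

$$
\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=\frac u\rho,\qquad \dot\psi=\frac u\rho+\omega ,
$$

with measurable controls $|u|\le1$ and $|\omega|\le\omega_M$. We allow any $r,\rho>0$ and $0\le\omega_M<\infty$, and the laser may switch any number of times. We write $\gamma=\psi-\theta$, so that $\dot\gamma=\omega$. The *beam* is the segment

$$
B(t)=\{p(t)+s(\cos\psi(t),\sin\psi(t)):0\le s\le r\}.
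$$

A compact set $S$ is a *holding region* if some trajectory, from a freely chosen initial state, satisfies $B(t)\subset S$ for all $t\ge0$. Its area is denoted by $|S|$.

**Problem Statement:** Determine the infimum $A$ of the areas of holding regions. Determine also the infimum $A_{\rm rot}$ of the areas swept by periodic trajectories along which $\psi$ changes by $2\pi$ in one period.

Clearly $A\le A_{\rm rot}$. We will use three elementary facts.

- **(F1)** Every holding region contains the beams of a trajectory defined for all $t\in\mathbb R$. This follows by applying the Arzelà–Ascoli theorem to time shifts.
- **(F2)** The *reversal* $(p(-t),\theta(-t)+\pi,\psi(-t))$ of a trajectory is a trajectory with the same beams.
- **(F3)** A bounded trajectory cannot have $\cos\theta\ge0$ for all large $t$. Otherwise $\cos\theta$ is integrable and Lipschitz, so it tends to $0$. Then $\dot y$ tends to $1$ or to $-1$.

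## III. Necessary Conditions

Suppose that $r\le2\rho$ and that some holding region has area less than $\pi r^2/4$. Rescaling length and time gives the following setting, which Section IV will show to be impossible.

**Assumption III.1.** $r=2$, $\rho\ge1$, and $S$ is a holding region with $|S|<\pi$.

In particular, $|\dot\theta|\le1$. The *left and right turning discs* are the two open unit discs tangent to the heading at $p$. Every point of these discs is within range of the laser.

**Lemma 1.** Consider an arc with $|\dot\theta|\le1$ and $|\theta|<\pi/2$, written as a graph $y=f(x)$ over an interval $I$.

1. Over $I$, all its left turning discs lie above the graph and all its right turning discs lie below it.
2. If the arc starts at $(a,0)$ with $\theta\le0$, then over $I$ the open unit disc centered at $(a,1)$ lies above the graph.
3. If the arc joins $(a,0)$ to $(b,0)$, with $b-a<2$ and $f\le0$, then it lies in the closed disc with diameter $[a,b]\times\{0\}$.

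*Proof.* On the arc, $d(\sin\theta)/dx=\dot\theta\in[-1,1]$. This derivative equals $1$ on the lower half of a unit circle and $-1$ on the upper half. Since $f'$ increases with $\sin\theta$, comparing slopes and integrating gives parts 1 and 2.

For part 3, let $f_0$ be the lower minor arc of a unit circle through the two endpoints, with heading $\theta_0$. Then $\sin\theta-\sin\theta_0$ is nonincreasing in $x$. Hence $f-f_0$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so $f\ge f_0$. The minor arc lies in the stated disc. ∎

By (F1), the trajectories on $\mathbb R$ whose beams lie in $S$ form a nonempty shift-invariant set. This set is compact under locally uniform convergence. By Birkhoff's theorem [14], it contains a nonempty compact invariant subset $\mathcal M$ of *recurrent* trajectories, which return arbitrarily close to each of their states both as $t\to\infty$ and as $t\to-\infty$. We add the reversals to $\mathcal M$, and let $\Gamma\subset S$ be the compact set of all positions visited by members of $\mathcal M$.

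### A. The beam cannot switch between leading and trailing

Since $|S|<\pi$, every open unit disc contains a point outside $S$. By compactness, there is a finite set of points outside $S$ that meets every open unit disc centered within distance $1$ of $S$. Fix any such set and call its points *markers*. Every turning disc contains a marker, and the beam never touches one.

On each side of the vehicle, grow a disc tangent to the heading at $p$ until it first touches a marker. This *contact disc* has radius less than $1$. The markers on its boundary are *contact markers*, and the one whose direction is closest to the heading is the *foremost*.

Let $b_R\in(-\pi,0)$ and $b_L\in(0,\pi)$ be the bearings, relative to the heading, of the foremost right and left contact markers. The beam is *leading* if $\gamma\in(b_R,b_L)$ modulo $2\pi$, and *trailing* otherwise.

**Theorem III.2.** Under Assumption III.1, for every member of $\mathcal M$, either that trajectory or its reversal is leading at all times.

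*Proof.* Fix a side. Let $N$ be the unit normal towards that side and $\kappa\in[-1,1]$ the curvature towards it. For a marker $z$ on that side, with bearing $b_z$, the tangent circle through $z$ has curvature

$$
k_z=\frac{2(z-p)\cdot N}{|z-p|^2}.
$$

Differentiating yields

$$
\dot k_z=k_z(k_z-\kappa)\cot|b_z|. \tag{1}
$$

The contact markers maximize $k_z$, and the maximum exceeds $1$. Distinct contact markers have distinct bearings. By (1), the foremost contact marker at a time $t_0$ is therefore the only contact marker at slightly later times. At slightly earlier times, all contact markers are among those of time $t_0$.

Lift $\gamma$ to a continuous real function. While $z$ is in a turning disc, the integer $\lfloor(\gamma-b_z)/2\pi\rfloor$ is constant, because the beam avoids $z$. By the preceding paragraph, $b_R$ can jump only upwards and $b_L$ only downwards. Thus

$$
J_R=\left\lfloor\frac{\gamma-b_R}{2\pi}\right\rfloor \text{ is nonincreasing},\qquad
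J_L=\left\lfloor\frac{\gamma-b_L}{2\pi}\right\rfloor \text{ is nondecreasing}.
$$

The difference $J_R-J_L$ equals $1$ for a leading beam and $0$ for a trailing beam. Hence a trailing beam never becomes leading.

Choose a time at which each side has only one contact marker. At that instant, either the trajectory or its reversal is leading, and so are all nearby states. By recurrence, that trajectory is leading at arbitrarily late times. It is therefore leading at all times. ∎

### B. A convex set whose supporting lines carry long segments

Let $h(v)=\max_{z\in\Gamma}z\cdot v$ and $g(v)=h(v)-|v|$. The next lemma is a version of Blaschke's rolling theorem for the convex hull of $\Gamma$.

**Lemma 2.** Let a member of $\mathcal M$ have position $p$ and unit normal $N$. For every unit vector $n$,

$$
h(n)\ge p\cdot n+1-|N\cdot n|. \tag{2}
$$

Moreover, $g$ is the support function of a nonempty compact convex set $K_0$.

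*Proof.* Reversing time if needed, write $\dot p\cdot n=\sin\alpha$ with $0\le\alpha\le\pi/2$. A time $s\le\alpha$ later, $\dot p\cdot n\ge\sin(\alpha-s)$. The vehicle thus advances by at least $1-\cos\alpha$ in the direction $n$, which is (2).

If $p$ maximizes $p\cdot n_0$ on $\Gamma$ for a unit vector $n_0$, then $N=\pm n_0$. By (2), $g(v)\ge(p-n_0)\cdot v$ whenever $v\cdot n_0>0$, with equality at $v=n_0$. So the positively homogeneous function $g$ has a local supporting linear function at every $v\ne0$. It is convex on all segments avoiding the origin, and by continuity it is convex everywhere. ∎

For a point $z$, let $\mathcal N(z)$ be the set of unit vectors $n$ with $z\cdot n>g(n)$. Since $g$ is convex, $\mathcal N(z)$ is an arc or is empty.

**Lemma 3.** Let $z\notin S$. If the ray from $z$ in one direction of $\mathcal N(z)$ meets $\Gamma$, then so does the ray in every direction of $\mathcal N(z)$.

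*Proof.* The directions whose rays meet $\Gamma$ form a closed subset of $\mathcal N(z)$, as $\Gamma$ is compact. At a meeting point $p$ we have $p\ne z$ and $p\cdot n>h(n)-1$. By (2), a trajectory through $p$ crosses the ray transversally. Hence the subset is also open. ∎

Let $H$ be the set of points $z\notin S$ for which such a ray exists. These points lie within distance $1$ of $\Gamma$. Define

$$
K=\overline{\operatorname{conv}}(K_0\cup H).
$$

For any choice of Cartesian axes, let $m$ be the least height of a point of $\Gamma$. Let $\Gamma^\uparrow$ be the closed set of points on or vertically above a point of $\Gamma$. The least height in $K_0$ is $m+1$, and Lemma 3 gives

$$
H\cap\{y<m+1\}=(\Gamma^\uparrow\setminus S)\cap\{y<m+1\}. \tag{3}
$$

The following lemma is where Theorem III.2 is used.

**Lemma 4.** Every point of $\Gamma^\uparrow\setminus S$ of height less than $m+1$ lies on a horizontal segment of length $2$ contained in $S\cup\Gamma^\uparrow$.

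*Proof.* See Appendix A. ∎

**Theorem III.3.** Under Assumption III.1, every supporting line of $K$ contains a segment of length $2$ that lies in $S$.

*Proof.* Choose axes so that the line is $y=\ell$ and $K$ lies above it. Then $\ell\le m+1$. By (3), $\Gamma^\uparrow\cap\{y<\ell\}\subset S$. Since $S$ is closed and contains $\Gamma$,

$$
\Gamma^\uparrow\cap\{y\le\ell\}\subset S. \tag{4}
$$

**Case 1 ($\ell=m+1$):** Take a trajectory that is at a lowest point $(x_0,m)$ of $\Gamma$ at time $0$. Its heading there is horizontal. For $|t|\le\pi/2$ it stays in $\{y\le m+1\}$, and its abscissa covers $[x_0-1,x_0+1]$. The claim follows from (4).

**Case 2 ($\ell<m+1$):** There are points of $H$ whose heights tend to $\ell$. By (3) and Lemma 4, they lie on horizontal segments of length $2$ in the closed set $S\cup\Gamma^\uparrow$. A subsequence of these segments converges to a segment on $y=\ell$, which lies in $S$ by (4). ∎

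## IV. Characterization of the Least Area

We convert Theorem III.3 into an area bound with a two-sided form of Mamikon's sweeping-tangent argument [15].

**Lemma 5.** Let $K$ be a nonempty compact convex set. If a compact set $S$ contains a segment of length $2$ on every supporting line of $K$, then $|S|\ge\pi$.

*Proof.* Let $n(\alpha)=(\cos\alpha,\sin\alpha)$, and let $h_K(\alpha)$ be the support function of $K$. The locally Lipschitz map

$$
F(\alpha,s)=h_K(\alpha)\,n(\alpha)+s\,n'(\alpha)
$$

parameterizes the supporting lines and has Jacobian $|s-h_K'(\alpha)|$ almost everywhere. A point outside $K$ lies on exactly two supporting lines, an interior point lies on none, and $\partial K$ has zero area. The area formula gives

$$
2|S|\ge\int_0^{2\pi}\!\!\int_{\mathbb R}\mathbf 1_S(F(\alpha,s))\,|s-h_K'(\alpha)|\,ds\,d\alpha .
$$

For any $c$, the integral of $|s-c|$ over an interval of length $2$ is at least $1$. Hence the right side is at least $2\pi$. ∎

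We now state the main result.

**Theorem IV.1.** If $r\le2\rho$, then for every $\omega_M\ge0$,

$$
A=A_{\rm rot}=\frac{\pi r^2}{4},
$$

and this value is attained with $\omega\equiv0$.

*Proof.* By Theorem III.3 and Lemma 5, Assumption III.1 is contradictory. Thus $A\ge\pi r^2/4$.

Conversely, let the vehicle follow a circle of radius $\rho$, with the laser fixed so that the beam is a chord. The beam makes a full turn and sweeps the annulus with radii $\sqrt{\rho^2-r^2/4}$ and $\rho$. Its area is $\pi r^2/4$. ∎

The condition $r\le2\rho$ cannot be relaxed.

**Theorem IV.2.** If $r>2\rho$, then for every $\omega_M\ge0$,

$$
A\le A_{\rm rot}\le\frac{\pi r^2}{4}-\Big(\frac{\sqrt3}{2}-\frac\pi4\Big)(r-2\rho)^2<\frac{\pi r^2}{4}.
$$

*Proof.* Let $S$ be the set of points within distance $\rho$ of a Reuleaux triangle of width $d=r-2\rho$. Its boundary is a $C^1$ curve made of arcs of radii $\rho$ and $r-\rho$, so the vehicle can follow it.

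The set $S$ is convex and has constant width $r$, so every inward normal chord has length $r$. A laser fixed along the inward normal therefore stays in $S$ and makes a full turn. Steiner's formula gives $|S|=\frac12(\pi-\sqrt3)d^2+\pi d\rho+\pi\rho^2$, which is the stated bound. ∎

## V. Solution for a Long-Range Laser

Let $R=\max\{\rho,1/\omega_M\}$, with $R=\infty$ if $\omega_M=0$. This is the smallest radius on which the vehicle can turn while keeping the direction of the beam constant. From now on, all implied constants are absolute, and $\asymp$ denotes equality up to such constant factors.

**Lemma 6.** Let $R=1$ and let $r$ be sufficiently large. Consider a bounded trajectory on $\mathbb R$ with $\psi(0)=0$.

1. The beam sweeps an area of at least $2(\sqrt2-1)r-O(1)$.
2. It sweeps a set of area at least $r/10$ that lies within vertical distance $O(1)$ of the graph of an $O(1/r)$-Lipschitz function.

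*Proof.* See Appendix B. ∎

**Theorem V.1.** There is an absolute constant $C$ such that, whenever $\omega_M>0$,

$$
\big|A-2(\sqrt2-1)Rr\big|\le CR^2 .
$$

*Proof.* Rescale so that $R=1$. For bounded $r$, the claim follows from $0\le A\le\pi r^2/4$. For large $r$, the lower bound follows from (F1) and Lemma 6.

For the upper bound, let $r\ge10$. Fly the circle of radius $a=1+4/r$ about the origin, and keep the laser aimed at $(d,0)$, where $d=r/\sqrt2$. This is feasible because $a\ge\rho$ and

$$
|\dot\gamma|\le\frac1a+\frac1{d-a}\le1\le\omega_M .
$$

The beam stays in the double cone with apex $(d,0)$ tangent to the circle, and within $-a\le x\le r+a$. Hence

$$
A\le\frac{a\,[(d+a)^2+(r+a-d)^2]}{\sqrt{d^2-a^2}}=2(\sqrt2-1)r+O(1). \tag{5}
$$

This proves the upper bound. ∎

**Corollary 1.** For all parameters, $A\asymp r\min\{r,R\}$.

*Proof.* The upper bound follows from Section IV and Theorem V.1. Fix a sufficiently small absolute $\varepsilon>0$. If $R\le\varepsilon r$, Theorem V.1 gives $A\ge Rr/2$.

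Otherwise, replace $\rho$ by $\min\{\rho,\varepsilon r\}$ and $\omega_M$ by $\max\{\omega_M,1/(\varepsilon r)\}$. This cannot increase $A$, and it makes $R=\varepsilon r$. Thus $A\ge\varepsilon r^2/2$. ∎

The trajectory behind (5) barely rotates the beam. If a full turn is required, Besicovitch's phenomenon does appear, but it saves only a logarithmic factor.

**Theorem V.2.** For all parameters, $A_{\rm rot}\asymp r^2/\log(2+r/R)$.

*Proof.* See Appendix C. ∎

## VI. Numerical Illustration

Table I evaluates the closed-form expressions above for $\rho=\omega_M=1$. The first row is the exact optimum, and the other entries are upper bounds on $A$.

**Table I.** Areas that suffice for holding.

| $r$ | $\pi r^2/4$ | Rounded Reuleaux triangle | Laser aimed at a point, bound (5) |
|---|---|---|---|
| 2 | 3.14 | – | – |
| 10 | 78.5 | 73.4 | 18.3 |
| 100 | 7854 | 7080 | 89.3 |

Steering the laser saves nothing when $r\le2\rho$. By Corollary 1, as $r\to\infty$, any fixed positive angular rate reduces the growth of $A$ from quadratic to linear.

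## VII. Conclusion and Future Works

We studied the least area in which a Dub-L system can fly forever. It equals $\pi r^2/4$ precisely when the range is at most the diameter of the turning circle. For a steerable laser of long range, it is asymptotically optimal to circle while aiming at a point at distance $r/\sqrt2$.

We have not determined the exact value for $r>2\rho$. In particular, we do not know whether the rounded Reuleaux triangle is optimal for a fixed laser, or for a steerable laser just above the threshold.

## Appendix

### A. Proof of Lemma 4

We argue by contradiction. If the segment were too short, the beam would have to pass through a narrow window, and we show that a leading beam cannot be withdrawn from it.

Place the given point at the origin $O$, and identify points of the $x$-axis with their abscissas. Then $m>-1$, and (2) gives

$$
|\cos\theta|\ge1+m>0\quad\text{whenever }y\le0. \tag{6}
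$$

Suppose that the lemma fails. Since $S\cup\Gamma^\uparrow$ is closed, there are points $w_-<0<w_+$ of the axis outside this set with $w_+-w_-<2$. Let $W=(w_-,w_+)$, and add $w_\pm$ to the markers.

Take a member of $\mathcal M$ that passes directly below $O$. By Theorem III.2, we may assume that it is always leading. After reflecting the whole configuration if necessary, it passes below $O$ from left to right.

By (6), this excursion below the axis lasts for a finite interval $[t_a,t_b]$, and it joins points $a<0<b$. Since $[a,b]\subset\Gamma^\uparrow$,

$$
w_-<a<0<b<w_+<a+2. \tag{7}
$$

Let $D$ be the closed lower half-disc with diameter $[w_-,w_+]$, with $w_\pm$ removed. An excursion below the axis that starts in $W$ also ends in $W$, because $w_\pm\notin\Gamma^\uparrow$. By Lemma 1(3), it stays in $D$.

**Step 1 (The beam enters the window).** For $p\in D\setminus\{O\}$, let $\varphi_+\le\varphi_0\le\varphi_-$ in $[0,\pi]$ be the directions from $p$ to $w_+$, $O$ and $w_-$. These three points are within range and outside $S$. Thus, during $[t_a,t_b]$, a lift of $\psi$ stays in one of the intervals

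$$
(\varphi_+,\varphi_0),\qquad(\varphi_0,\varphi_-),\qquad(\varphi_--2\pi,\varphi_+).
$$

The first is empty at $t_a$ and the second is empty at $t_b$. So $\psi$ lies in the third.

At $t_a$ we have $\psi\in(-\pi,0)$ and $\theta\in(-\pi/2,0]$. Continue these lifts in time. Since $\gamma(t_a)\in(-\pi,\pi)$ and the beam is always leading,

$$
-\pi<b_R<\psi-\theta<b_L<\pi\quad\text{at all times}. \tag{8}
$$

Call the beam *threaded* if $|\theta|<\pi/2$ and one of the following holds:

- **(a)** $p\in D$ and $\varphi_--2\pi<\psi<\varphi_+$;
- **(b)** $y>0$, $-\pi<\psi<0$, and the beam crosses the axis at a point $\xi\in W$ with $|p-\xi|<2$.

Condition (a) persists while $y\le0$. On $W$ it reads $-\pi<\psi<0$, so (b) takes over when the vehicle rises above the axis. Under (b), the point $\xi$ cannot reach $w_\pm$.

From (b), the vehicle can return to the axis only in $W$. Otherwise the limiting beam would lie along the axis and contain $w_-$ or $w_+$. For the same reason $\psi\ne0,-\pi$ on return, so (a) holds again.

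By (F3), there is a first time $t_1>t_b$ at which the beam is not threaded. By (6) and the preceding observations,

$$
y(t_1)>0,\quad\text{and either }|p-\xi|=2\ \text{ or }\ |\theta|=\pi/2\ \text{ at }t_1. \tag{9}
$$

In Steps 2 and 3, fix $t\in(t_a,t_1)$ with $y(t)>0$.

**Step 2 (The foremost right contact marker is on or below the axis).** Suppose instead that this marker $z$ is above the axis. Let $s_0<t$ be the last time at which $y=0$. For $s\in[s_0,t]$, let $\varphi(s)$ be the continuous direction from $p(s)$ to $z$, with $\varphi(t)=\theta(t)+b_R(t)$.

The part of the laser's ray above the axis belongs to the beam, so the ray never contains $z$. By (8), $0<\psi-\varphi<2\pi$ at time $t$, and therefore throughout $[s_0,t]$.

At $s_0$ we have $\psi\in(-\pi,0)$ and $\sin\varphi>0$, which forces $\varphi\in(-2\pi,-\pi)$. Also $\theta(s_0)\ge0$. Hence $\varphi-\theta<-\pi$ at $s_0$, whereas $\varphi-\theta>-\pi$ at $t$.

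At some intermediate time $s$, the marker is thus directly behind the vehicle. The segment from $z$ to $p(s)$, followed by the path up to time $t$, satisfies the hypotheses of Lemma 1. Its initial point $z$ lies in its final right turning disc, contradicting Lemma 1(1).

**Step 3 (Two bounds on a point of tangency).** Among the discs tangent to the heading at $p$ on the right, the smallest that meets the axis has radius $q$ and touches it at $\tau$, where

$$
q=\frac{y}{1+\cos\theta},\qquad \tau=x+q\sin\theta .
$$

We claim that

$$
a+2q\le\tau\le w_+ . \tag{10}
$$

By Step 2, the segment from $p$ to $z$ meets the axis at a point $\eta$. By (8), its direction lies in $(-\pi,\psi)$. Hence

$$
\eta<\xi<w_+ . \tag{11}
$$

The closed right contact disc contains $\eta$, and its interior avoids the marker $w_+$. Its intersection with the axis therefore lies in $(-\infty,w_+]$. Since the tangent discs are nested, $q<1$ and $\tau\le w_+$.

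Next, $\tau>a$. This is clear if $\theta\ge0$. If $\theta<0$, note that the heading was horizontal during the first excursion. Thus $x-a\ge|\sin\theta|>q|\sin\theta|$.

Extend the path on $[t_a,t]$ by its forward tangent ray. By Lemma 1, over $x\ge a$ this graph separates the open unit disc centered at $(a,1)$ from the open disc of radius $q$ centered at $(\tau,q)$. Two overlapping discs overlap on the segment joining their centers, so these two are disjoint. Therefore

$$
(\tau-a)^2+(1-q)^2\ge(1+q)^2 .
$$

It follows that $\tau-a\ge2\sqrt q\ge2q$, which proves (10). By continuity, (10) also holds at $t_1$.

**Step 4 (No alternative in (9) can occur).**

*Case 1 ($|p-\xi|=2$ at $t_1$).* If $\xi\ge x$, then (10) and (7) give

$$
2\le|p-w_+|\le|p-\tau|+w_+-\tau\le2q+w_+-\tau\le w_+-a<2 .
$$

If $\xi<x$, then (11) gives $|p-\xi|<|p-\eta|$ shortly before $t_1$. The right side is at most the diameter of the contact disc. That diameter is continuous in time and is less than $2$ at $t_1$. Both possibilities are contradictory.

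*Case 2 ($\theta=\pm\pi/2$ at $t_1$).* Let $(x_*,y_*)$ be the position at the last time $t_*\in(t_a,t_1)$ with $\theta=0$. Since $|\dot\theta|\le1$,

$$
x(t_1)\ge x_*+1,\qquad \pm\big(y(t_1)-y_*\big)\ge1 .
$$

Thus $\tau(t_1)=x(t_1)\pm y(t_1)\ge x_*\pm y_*+2$. It suffices to show that $x_*\pm y_*\ge a$, since then $\tau(t_1)\ge a+2>w_+$, contrary to (10).

For the minus sign, $y_*>0$. At $t_*$ we have $\tau=x_*$ and $2q=y_*$, so (10) gives $x_*-y_*\ge a$.

For the plus sign, only $-1<y_*<0$ needs attention. By Lemma 1(1), $(a,0)$ lies outside the left turning disc at $t_*$. Hence

$$
(x_*-a)^2\ge1-(1+y_*)^2\ge y_*^2 ,
$$

and $x_*+y_*\ge a$. ∎

### B. Proof of Lemma 6

We first record an elementary estimate. Suppose that, during a time interval, $|\psi|<\pi/2$ and the projection of every beam on the $x$-axis contains a fixed interval $I$ of length $\lambda$. By continuity, the region over $I$ between the first and last beams is swept.

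Let the affine function $f$ be the difference of the heights of these two beams, and let $x_0$ be an endpoint of $I$. The region has area

$$
\int_I|f|\ge\max\Big\{\tfrac14|f'|\lambda^2,\ (\sqrt2-1)\lambda|f(x_0)|\Big\}. \tag{12}
$$

For the second bound, $\int_0^1|1-cs|\,ds$ equals $c/2+1/c-1\ge\sqrt2-1$ when $c\ge1$, and it is at least $1/2$ otherwise.

Translate so that $p(0)=0$, and put $\delta=65/r$.

**Case 1 ($|\cos\gamma(0)|\le\delta$):** For $|t|\le\pi/2$ we have $|p|\le2$. As long as $|\psi|\le\delta$, we may use $I=[2,r\cos\delta-2]$, whose length is $r-O(1)\ge r/2$. If $|\psi|$ reaches $\delta$ in this time interval, (12) gives an area of at least $\delta r^2/16>r$.

Otherwise $|\theta(t)-\theta(0)|\le|t|+\delta$, because either $\rho=1$ or $\omega_M=1$. The heading at time $0$ is within $O(\delta)$ of vertical, so

$$
|y(\pi/2)-y(-\pi/2)|\ge\int_{-\pi/2}^{\pi/2}\cos t\,dt-O(\delta)=2-O(\delta).
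$$

Thus $|f(2)|\ge2-O(\delta)$, and (12) gives an area of at least $2(\sqrt2-1)r-O(1)$. In either event the set lies in a horizontal strip of width $O(1)$, so both parts hold.

**Case 2 ($|\cos\gamma(0)|>\delta$):** By (F2), assume that $\cos\gamma(0)>\delta$. Let $T$ be the first positive time at which $|\psi|=\delta$ or $\cos\gamma=\delta$. Before $T$ we have $\dot x\ge\cos\gamma-|\psi|>0$, so $T$ is finite by (F3).

Cut $[0,T]$ into pieces at the times when $x=jr/2$, for $j=0,1,\dots$. Throughout piece $j$, the beam spans

$$
I_j=\big[(j+1)r/2,\ (j+1)r/2+r/4\big].
$$

These intervals are disjoint. If $|\psi(T)|=\delta$, summing the first bound in (12) over the pieces gives an area of at least $r^2\tan\delta/64>r$. If $\cos\gamma(T)=\delta$, Case 1 applies at time $T$, with the axes rotated by at most $\delta$. This proves part 1.

For part 2, suppose first that on every piece $y$ stays within $40$ of its value at the start of that piece. The polygon through the cut points, extended horizontally, has slopes $O(1/r)$. The set just found lies within vertical distance $O(1)$ of this polygon, as required.

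Otherwise, stop at the first time $t$ at which this displacement reaches $40$. Apply (12) to the elapsed part of the current piece, with $I=[x(t),x(t)+r/4]$. Here $|f(x(t))|\ge40-(r/2)\tan\delta\ge1$. We obtain a set of area at least $(\sqrt2-1)r/4>r/10$ in a horizontal strip of width $O(1)$. ∎

### C. Proof of Theorem V.2

For bounded $r/R$, the result follows from Corollary 1 and $A\le A_{\rm rot}\le\pi r^2/4$. So let $R=1$ and let $r$ be large.

**Lower bound.** We follow Córdoba's overlap argument [7]. For $j=1,\dots,M$, with $M=\lfloor r\rfloor$, apply Lemma 6(2) at a time when $\psi=j/r$. This gives a swept set $E_j$, which we trim to have area exactly $r/10$.

If $v$ is the difference of two points of $E_j$, its component normal to the direction $j/r$ is $O(1+|v|/r)$. For two points of $E_j\cap E_k$, it follows that

$$
|v|\,|j-k|/r=O(1+|v|/r).
$$

When $|j-k|$ exceeds a suitable constant, the intersection therefore has diameter $O(r/|j-k|)$. Since $E_j$ has thickness $O(1)$, we obtain $|E_j\cap E_k|=O\big(r/(1+|j-k|)\big)$ for all $j,k$. By the Cauchy–Schwarz inequality,

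$$
\Big(\frac{Mr}{10}\Big)^2\le\Big|\bigcup_jE_j\Big|\sum_{j,k}|E_j\cap E_k|
\le\Big|\bigcup_jE_j\Big|\cdot O(Mr\log M).
$$

This gives the lower bound.

**Upper bound.** We use the Perron tree estimate of Schoenberg [6]. Cut a triangle into $2^n$ triangles by joining its apex to equally spaced points of its base. The pieces can then be translated so that their union has $O(1/n)$ times the original area.

Apply this to the four triangles into which the diagonals cut a square of side $2r$. We obtain $4\cdot2^n$ sectors of radius $r$ whose angular ranges partition the circle and whose union has area $O(r^2/n)$. Let $P_1,P_2,\dots$ be their apexes in cyclic angular order.

The system can *pivot* at any point $P$ as follows. The vehicle returns to $P$ with any desired heading along a Dubins path of turn radius $2$, adding full circles as needed. It stays within distance $O(1)$ of $P$. Since $\omega_M\ge1$, the beam can meanwhile rotate in any prescribed way at a rate of at most $1/2$. A pivot therefore sweeps a prescribed sector and an additional area $O(r)$.

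Sweep each sector by a pivot, and connect consecutive sectors by the following version of Pál's join.

1. Fly from $P_j$ along the beam to a distant point $Q$.
2. Pivot at $Q$ until the beam points directly away from $P_{j+1}$.
3. Fly straight to $P_{j+1}$ and undo that small rotation.

The straight flights sweep zero area. If $Q$ is far enough away, the small rotation is at most $1/r$, so each connection costs $O(r)$.

The resulting trajectory is periodic and turns the beam by $2\pi$. It sweeps an area $O(r^2/n+2^nr)$. Choosing $2^n\asymp\sqrt r$ completes the proof. ∎
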